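# The Classification Risk of Local Minima in High-Dimensional Sparse Neural Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The consistency theory of sparse group lasso neural networks concerns the global optimum, while training produces local optima. We determine which local optima can be trusted, in terms of the radius $r$ of the parameter ball on which they are optimal. We consider sufficiently wide single-layer networks with a suitably tuned penalty level $\lambda$, bounded and arbitrarily dependent predictors, approximately sparse targets, and $\log p=o(n)$. If the activation has a kink of order $\nu$ at the origin, all local minima of radius $r$ are universally consistent if and only if $r^\nu/\lambda\to\infty$. If it is analytic and non-polynomial there, this must hold for every $\nu$. Under polynomial tuning, we also find the exact order of the worst excess risk over a range of radii, for log-odds that are $\kappa$-Hölder in $s$ predictors. For tanh it is $\min\{1,\log(1+1/r)/\log n\}^{\kappa}$. For ReLU, with $\kappa<(s+3)/2$, it is $\min\{1,\lambda/r\}^{2\kappa/(2\kappa+s+3)}$. In particular, the worst tanh local minima of any fixed radius converge only logarithmically, although the global optimum converges polynomially.

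**Keywords:** local minima; Bayes risk; sparse group lasso; neural network; universal consistency

## 1. Introduction

Neural networks with a sparse group lasso penalty on the input weights are used when there are far more predictors than observations. Feng and Simon [4] bounded the excess loss of this estimator. Yang and Maiti [19] studied the convergence of its classification risk to the Bayes risk. Both analyses assume local convexity and identifiability, and both concern the global minimizer. Yang and Maiti leave open the gap between this minimizer and the local optima found in practice.

The gap cannot be closed by showing that all local minima are good. Wide networks can have suboptimal local minima even without a penalty [3], and the penalty can make a constant network a local minimum. We therefore ask a quantitative question. Call a parameter an *$r$-local minimizer* if no feasible parameter within distance $r$ has a smaller objective. These are the points at which a descent method with jumps of length $r$ can be trapped. How large must $r$ be for all of them to approach the Bayes risk, and how fast do they approach it?

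Earlier statistical results for non-global solutions need more structure. Loh and Wainwright [10] assume restricted strong convexity, and the classification results of Mei, Bai and Montanari [11] concern a single node. Taheri, Xie and Lederer [14] treat stationary points of shallow linear networks, and of ReLU networks whose first layer is close to that of the target. Liu, Ye and Lee [9] give bounds involving the suboptimality of the stationary point. Tsikouras et al. [16] show that second-order stationary points of a Gaussian population objective discard irrelevant directions, but do not bound their risk.

Our starting point is the idea of testing optimality by adding a node. It comes from the work on convex neural networks [1,2], and related uses of spare width appear in [17]. The closest results are those of Haeffele and Vidal [5] and Pieper and Petrosyan [12]. In [5], a local minimum with an unused node is global when the network and the penalty are positively homogeneous of the same degree. In [12], locality is measured in a space of measures, so a new node may have any input weights. Neither property holds here. A new node can only have small weights, and the penalty it incurs can exceed its benefit.

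We resolve this competition with matching upper and lower bounds. Theorem 1 gives a necessary and sufficient condition on $r$ for universal consistency. It is a counterpart, for local minima, of the theorem that non-polynomial activations are universal approximators [6,8]. Theorems 2 and 3 give the exact order of the worst excess risk for tanh and ReLU. No local convexity, identifiability, or condition on the correlation of the predictors is used.

Section 2 describes the model, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the appendix.

## 2. The Binary Classification Problem

Let $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y)$, whose law $P$ is supported on $[-1,1]^p\times\{0,1\}$. Both $p$ and $P$ may depend on $n$. Write $f(\boldsymbol x)=P(Y=1\mid\boldsymbol X=\boldsymbol x)$. The risk of a classifier is $R(C)=P(C(\boldsymbol X)\ne Y)$, and $C^*$ is the Bayes classifier.

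A network with $m$ hidden nodes and parameter $\boldsymbol\phi=(\boldsymbol\theta,\boldsymbol t,\boldsymbol\beta,b)$ has output and classifier
$$\eta_{\boldsymbol\phi}(\boldsymbol x)=b+\sum_{k=1}^m\beta_k\psi(t_k+\boldsymbol\theta_k^T\boldsymbol x),\qquad C_{\boldsymbol\phi}=\mathbb 1\{\eta_{\boldsymbol\phi}\ge0\}.$$
The $p\times m$ matrix $\boldsymbol\theta$ has columns $\boldsymbol\theta_k$ and rows $\boldsymbol\theta_{(j)}$. Let $\sigma$ be the logistic function, and put
$$\ell(y,\eta)=\log(1+e^\eta)-y\eta,\qquad L_n(\eta)=\frac1n\sum_{i=1}^n\ell(y_i,\eta(\boldsymbol x_i)).$$
The objective of [19] is
$$F(\boldsymbol\phi)=L_n(\eta_{\boldsymbol\phi})+\lambda\Omega(\boldsymbol\theta),\qquad \Omega(\boldsymbol\theta)=\alpha\sum_{j=1}^p\|\boldsymbol\theta_{(j)}\|_2+(1-\alpha)\|\boldsymbol\theta\|_1,\tag{1}$$
on the feasible set $\|\boldsymbol\beta\|_2^2+\|\boldsymbol t\|_2^2+b^2\le K$. Matrix norms are entrywise.

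Let $\mathcal L(r)$ be the set of feasible $\boldsymbol\phi$ such that $F(\boldsymbol\phi)\le F(\boldsymbol\phi')$ for all feasible $\boldsymbol\phi'$ with $\|\boldsymbol\phi'-\boldsymbol\phi\|_2\le r$. These sets decrease with $r$ and contain the global minimizers. Their union is the set of all local minimizers. We study the expected excess risk of the worst element,
$$\Delta_n(r;P)=\mathbb E\sup_{\boldsymbol\phi\in\mathcal L(r)}\big[R(C_{\boldsymbol\phi})-R(C^*)\big],$$
using outer expectation if necessary.

Call a sequence of laws $(P_n)$ *approximately sparse* if, for every $\epsilon>0$, there are an integer $s$, a continuous function $q$ on $[-1,1]^s$, and $s$-tuples of indices $S_n$ such that
$$\limsup_n\mathbb E\,|f_n(\boldsymbol X)-q(\boldsymbol X_{S_n})|\le\epsilon .$$
By density of continuous functions in $L^1$ and martingale convergence, this class contains:

- every fixed law in a fixed dimension;
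- every model with a fixed law for $Y$ and its $s$ relevant predictors, however the other predictors depend on the relevant ones;
- the first $p_n\to\infty$ predictors of any law on $[-1,1]^{\mathbb N}\times\{0,1\}$.

We say that the $r_n$-local minimizers are *universally consistent* if $\Delta_n(r_n;P_n)\to0$ for every approximately sparse sequence.

## 3. The Classification Risk of Local Minima

We need one assumption on the activation and one on the tuning parameters.

**Assumption 1.** *(Activation) We have $\psi(u)=a_0+a_1u+\int|u-z|\,\mu(dz)$ for a signed measure $\mu$, and*
$$A:=1+|a_0|+|a_1|+\int(1+|z|)\,|\mu|(dz)<\infty .$$
*For some $u_0>0$, the restrictions of $\psi$ to $[-u_0,0]$ and $[0,u_0]$ are given by power series in $u$ whose radii of convergence exceed $u_0$.*

The first part says that $\psi''$ is a finite measure with a finite first moment. The second part leaves three possibilities. If the two series first differ in degree $\nu\ge1$, we say that $\psi$ has a *kink of order $\nu$*. If they agree and have infinitely many nonzero terms, we call $\psi$ *smooth*. Otherwise we call $\psi$ *locally polynomial*.

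**Assumption 2.** *(Tuning) The constant $\alpha\in[0,1)$ is fixed. As $n\to\infty$,*
$$\lambda\to0,\qquad K\to\infty,\qquad \frac{m\lambda^2}{K}\to\infty,\qquad \varepsilon_n^2:=\frac{K^3\log(2p)}{n\lambda^4}\to0 .$$

There is no upper bound on the width. Given the other conditions, every $m\ge n$ is allowed.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $K\ge\lambda^{-3}$. Let $r_n>0$.*

*(a) If $\psi$ has a kink of order $\nu$, the $r_n$-local minimizers are universally consistent if and only if $r_n^\nu/\lambda\to\infty$.*

*(b) If $\psi$ is smooth, they are universally consistent if and only if $r_n^l/\lambda\to\infty$ for every integer $l\ge1$.*

*(c) If $\psi$ is locally polynomial and $r_n\le u_0/2$, they are not universally consistent.*

*Whenever consistency fails, it fails for a fixed infinitely differentiable $f$ with one relevant predictor.*

The tuning conditions can be met whenever $\log p=o(n)$. For example, take $\lambda=(\log(2p)/n)^{1/14}$, $K=\lambda^{-3}$ and $m\ge\lambda^{-6}$.

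To state rates, fix an integer $s\ge1$ and $\kappa>0$, and let $p\ge s$. Let $\mathcal P(s,\kappa)$ be the set of laws with $f(\boldsymbol x)=\sigma(\eta^*(\boldsymbol x_S))$, where $|S|=s$ and $\eta^*$ lies in the unit ball of the Hölder space $C^\kappa([-1,1]^s)$. For integer $\kappa$, this means that the derivatives of order $\kappa-1$ are Lipschitz. The law of $\boldsymbol X$ on $[-1,1]^p$ is unrestricted.

**Assumption 3.** *(Polynomial tuning) For a fixed $a>0$, each of $\lambda$, $1/K$ and $\varepsilon_n^2$ is at most $n^{-a}$.*

Below, $\asymp$ denotes equality up to positive factors depending only on $s,\kappa,a$ and $\alpha$.

**Theorem 2.** *Let $\psi=\tanh$, and let Assumptions 2 and 3 hold. There is $c_0>0$ such that, for all large $n$ and all $0<r\le n^{c_0}$,*
$$\sup_{P\in\mathcal P(s,\kappa)}\Delta_n(r;P)\asymp\min\left\{1,\frac{\log(1+1/r)}{\log n}\right\}^{\kappa}.\tag{2}$$

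**Theorem 3.** *Let $\psi(u)=u_+$ and $\kappa<(s+3)/2$, and let Assumptions 2 and 3 hold. For all large $n$ and all $0<r\le\lambda n^{a/3}$,*
$$\sup_{P\in\mathcal P(s,\kappa)}\Delta_n(r;P)\asymp\min\left\{1,\frac\lambda r\right\}^{2\kappa/(2\kappa+s+3)}.$$

Both lower bounds hold with independent uniform predictors. Their proofs use a constant network as the bad minimizer. The next result shows that excluding constant networks would not remove the slow rate for tanh.

**Proposition 1.** *In Theorem 2, let $s\ge2$ and $1\le r\le n^{c_0}$, with $c_0$ small enough. There is a law in $\mathcal P(s,\kappa)$ for which, with probability tending to one, some $\boldsymbol\phi\in\mathcal L(r)$ has the following two properties. Its excess risk is at least a constant times the right side of (2), and its risk is lower than that of both constant classifiers by a fixed amount.*

**Remark 1.** Suppose that $\mathcal L(r)$ is restricted to points with $F\le\log2$, which is the objective of the zero network. Then Theorems 1–3 hold with the smaller quantity $\varepsilon_n^2=K\log(2p)/(n\lambda^2)$. The only change in the proofs is that $\Omega\le1/\lambda$ replaces Lemma A2(b).

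## 4. Examples

The activations in Table 1 satisfy Assumption 1.

**Table 1.** Radii that give universal consistency under the tuning of Theorem 1.

| Activation | Type | Condition on $r$ |
|---|---|---|
| ReLU, leaky ReLU | kink of order 1 | $r/\lambda\to\infty$ |
| ELU with unit parameter, softsign | kink of order 2 | $r/\sqrt\lambda\to\infty$ |
| tanh, logistic, softplus, GELU | smooth | $r\ge\lambda^{o(1)}$ |
| hard tanh | locally polynomial | no sequence $r\to0$ suffices |

For a comparison of rates, suppose that $\log(2p)\le\sqrt n$. Take $\lambda=n^{-1/16}$, $K=n^{1/16}$ and $m=n$, and let the log-odds be Lipschitz in $s$ predictors.

For tanh, the global minimizer belongs to $\mathcal L(n^{c_0})$, so its excess risk decreases polynomially. For every fixed radius, however large, the worst-case excess risk of a local minimizer has order $1/\log n$. For every radius that is a fixed negative power of $n$, it does not tend to zero.

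For ReLU, all local minimizers of radius $n^{-1/24}$ already converge polynomially. The slow rate for tanh reflects the exponential decay of its Fourier transform, which has also been used to explain the slow learning of high frequencies [18].

## 5. Discussion

Under the tuning of Theorem 1, global optimality can be replaced by optimality on a ball of vanishing radius, unless the activation is locally polynomial. The smallest admissible radius is determined by the penalty level and by the behavior of the activation at the origin. For tanh, consistency survives this replacement, but the polynomial rate does not.

These results concern the worst local minimizer of a given radius. They do not identify the minimizer reached by a particular algorithm, and they give no bound on the time needed to find or certify one. That question remains open, as do the corresponding thresholds for deep networks.

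## Appendix A. Proofs of the Theorems

The constants $c,C>0$ may change between occurrences. They do not depend on $n,p,m,r$ or $P$. We take $n$ large, so that $\lambda\le1\le K$.

Assumption 1 implies that $\psi$ is $A$-Lipschitz and that
$$|\psi(zu)-z\psi(u)|\le A(1-z),\qquad 0\le z\le1.\tag{A1}$$
The loss is nonnegative, convex and 1-Lipschitz in $\eta$, with second derivative at most $1/4$. In particular,
$$L_n(z\eta)\le L_n(\eta)+(1-z)\log2,\qquad 0\le z\le1.\tag{A2}$$
Define the residual functional
$$\Lambda_{\boldsymbol\phi}(q)=\frac1n\sum_{i=1}^n\big[\sigma(\eta_{\boldsymbol\phi}(\boldsymbol x_i))-y_i\big]q(\boldsymbol x_i),$$
which satisfies $|\Lambda_{\boldsymbol\phi}(q)|\le\|q\|_\infty$. Let $\mathcal E(q)$ be the excess population loss of $q$. It is the expected Kullback–Leibler divergence between the Bernoulli laws with parameters $f(\boldsymbol X)$ and $\sigma(q(\boldsymbol X))$.

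**Lemma A1.** *Let $\mathcal H$ be the closed absolutely convex hull of the functions $|\boldsymbol w^T\boldsymbol x-z|-|z|$ on $[-1,1]^p$, where $\|\boldsymbol w\|_1\le1$ and $|z|\le1$. Its elements are bounded by one, and its Rademacher complexity is at most $C\sqrt{\log(2p)/n}$. Moreover,*
$$\psi(t+\boldsymbol w^T\boldsymbol x)-\psi(t)\in A\|\boldsymbol w\|_1\mathcal H,\qquad \sum_k|\beta_k|\|\boldsymbol\theta_k\|_1\le\|\boldsymbol\beta\|_2\,\Omega(\boldsymbol\theta).$$

**Proof.** The complexity bound follows from the contraction inequality [7] and the maximal inequality for $2p$ Rademacher sums. For $|v|\le1$, the value of $|v-z|-|z|$ is unchanged when $z$ is clipped to $[-1,1]$, and it equals $v$ at $z=-1$. Inserting the representation of $\psi$ and dividing by $\|\boldsymbol w\|_1$ gives the inclusion. Finally, Cauchy–Schwarz gives
$$\sum_j\sum_k|\beta_k||\theta_{jk}|\le\|\boldsymbol\beta\|_2\sum_j\|\boldsymbol\theta_{(j)}\|_2\le\|\boldsymbol\beta\|_2\,\Omega(\boldsymbol\theta).\qquad\square$$

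**Lemma A2.** *Every local minimizer $\boldsymbol\phi$ has the following properties.*

*(a) If $\boldsymbol\theta_k\ne\boldsymbol 0$, then $|\beta_k|\ge(1-\alpha)\lambda/A$.*

*(b) $\Omega(\boldsymbol\theta)\le CK/\lambda^2$.*

*(c) $L_n(\eta_{\boldsymbol\phi})\le L_n(q)+|\Lambda_{\boldsymbol\phi}(q)|$ for every function $q$.*

**Proof.** Let $z<1$ be close to one. All the changes below preserve feasibility.

(a) Multiply $\boldsymbol\theta_k$ by $z$. The loss rises by at most $(1-z)A|\beta_k|\|\boldsymbol\theta_k\|_1$, while the penalty falls by at least $(1-z)(1-\alpha)\lambda\|\boldsymbol\theta_k\|_1$.

(b) Let $I=\{k:\boldsymbol\theta_k\ne\boldsymbol0\}$. Multiply $(t_k,\boldsymbol\theta_k)$ by $z$ for $k\in I$, and multiply $b$ and the $\beta_k$ with $k\notin I$ by $z$. By (A1), the new output differs from $z\eta_{\boldsymbol\phi}$ by at most $(1-z)A\sum_I|\beta_k|$. The penalty falls by $(1-z)\lambda\Omega(\boldsymbol\theta)$. Hence (A2) and part (a) give
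$$\lambda\Omega(\boldsymbol\theta)\le\log2+A\sum_{k\in I}|\beta_k|\le\log2+\frac{A^2K}{(1-\alpha)\lambda}.$$

(c) Multiplying $(\boldsymbol\beta,b)$ by $z$ cannot lower the loss, so $\Lambda_{\boldsymbol\phi}(\eta_{\boldsymbol\phi})\le0$. The claim now follows from the convexity inequality $L_n(q)\ge L_n(\eta_{\boldsymbol\phi})+\Lambda_{\boldsymbol\phi}(q-\eta_{\boldsymbol\phi})$. □

**Lemma A3.** *Let $q$ be bounded and nonrandom. Suppose that $|\Lambda_{\boldsymbol\phi}(q)|\le\delta$ for every sample and every $\boldsymbol\phi\in\mathcal L(r)$. Then*
$$\Delta_n(r;P)^2\le2\mathcal E(q)+2\delta+C\big(\varepsilon_n+n^{-1/2}\log n\big).$$

**Proof.** By Lemmas A1 and A2(b), we have $\eta_{\boldsymbol\phi}-\eta_{\boldsymbol\phi}(\boldsymbol0)\in V\mathcal H$ with $V=CK^{3/2}/\lambda^2$. Let $\tilde\eta$ be obtained by clipping the additive constant $\eta_{\boldsymbol\phi}(\boldsymbol0)$ to $[-T,T]$, where $T=V+\log n$. This preserves the classifier and raises each loss by at most $1/n$.

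Let $Z$ be the supremum of population loss minus empirical loss over $[-T,T]+V\mathcal H$. Symmetrization and contraction give $\mathbb EZ\le C(\varepsilon_n+n^{-1/2}\log n)$. By Lemma A2(c), the population loss of $\tilde\eta$ is at most $L_n(q)+\delta+1/n+Z$, simultaneously for all $\boldsymbol\phi\in\mathcal L(r)$.

The plug-in bound and Pinsker's inequality give, as in [21],
$$R(C_{\boldsymbol\phi})-R(C^*)\le2\,\mathbb E_{\boldsymbol X}|\sigma(\tilde\eta)-f|\le\sqrt{2\mathcal E(\tilde\eta)}.$$
Take the supremum over $\boldsymbol\phi$ and apply Jensen's inequality. □

The next lemma extracts the information contained in the radius.

**Lemma A4.** *Fix an integer $N\ge1$. Let $\lambda\le r\le K^{1/6}$, and put $d=r/(8N)$ and $\xi=\lambda r+Ar^2K^{-1/3}$. Let*
$$G(\boldsymbol x)=\sum_{i=1}^Nc_i\psi(\tau_i+\boldsymbol w_i^T\boldsymbol x),\qquad |c_i|,\ |\tau_i|,\ \|\boldsymbol w_i\|_1\le d.$$
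*For all large $n$, every $\boldsymbol\phi\in\mathcal L(r)$ satisfies*
$$|\Lambda_{\boldsymbol\phi}(G)|\le\xi+\sqrt\xi\,\|G\|_\infty .$$

**Proof.** We first find unused nodes. Fix $0<c<\min\{(1-\alpha)/A,\,1/(8N)\}$. At most $K/(c\lambda)^2=o(m)$ nodes have $\max(|\beta_k|,|t_k|)>c\lambda$. Choose $N+1$ of the other nodes. They satisfy $|\beta_k|,|t_k|\le d$, and $\boldsymbol\theta_k=\boldsymbol0$ by Lemma A2(a). Their outputs are therefore constant.

Among these nodes, let $k_0$ maximize $|\psi(t_k)|$. By changing $\beta_{k_0}$ by at most $Nd$, we can transfer the outputs of the other $N$ nodes to node $k_0$. Overwrite those $N$ nodes with the nodes of $G$. The output is now $\eta_{\boldsymbol\phi}+G$. The parameter has moved by at most $\sqrt{10}\,Nd<r/2$, and the penalty has risen by at most $\lambda r$. The constraint is exceeded by at most $6N^2d^2<r^2/4$.

Suppose that the excess $e_0$ is positive. Write $B^2=\|\boldsymbol\beta\|_2^2+b^2$ for the new parameter. We restore feasibility in one of two ways.

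- If $B^2\ge K^{1/3}/2$, multiply $(\boldsymbol\beta,b)$ by $(1-e_0/B^2)^{1/2}$. By (A2), the loss rises by at most $2e_0K^{-1/3}$.
- Otherwise $\|\boldsymbol t\|_2^2\ge K/2$. Multiply $\boldsymbol t$ by $(1-e_0/\|\boldsymbol t\|_2^2)^{1/2}$. The loss rises by at most $ABe_0/\|\boldsymbol t\|_2\le Ae_0K^{-1/3}$.

The square roots are real because $e_0\le K^{1/3}/4$. In either case the correction has length at most $\sqrt{e_0}<r/2$. We have thus reached a feasible point within distance $r$ of $\boldsymbol\phi$.

The same construction applies to $\pm zG$ for $0<z\le1$. Local optimality gives
$$0\le\pm z\Lambda_{\boldsymbol\phi}(G)+z^2\|G\|_\infty^2/8+\xi .$$
Take $z=\min\{1,\sqrt{8\xi}/\|G\|_\infty\}$. □

For tanh, we pass from small nodes to high frequencies by analytic continuation. We use the following form of the classical two-constants theorem [13].

**Lemma A5.** *Let $U\subset\mathbb C$ be a bounded open rectangle containing $[0,1]$. Let $\Phi$ be holomorphic on $U$ with $|\Phi|\le1$. Suppose that $|\Phi|\le\delta\le1$ on a closed interval $J\subset[0,1]$ of length $d>0$. Then $|\Phi|\le\delta^{c/\log(2+1/d)}$ on $[0,1]$, where $c$ depends only on $U$.*

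**Proof.** The Green function of $U$ satisfies $c\le G_U(z,x)\le\log(C/|z-x|)$ for $z,x\in[0,1]$. The function $u(z)=d^{-1}\int_JG_U(z,x)\,dx$ is continuous, harmonic off $J$, and zero on $\partial U$. On $[0,1]$ it lies between $c$ and $M=C\log(2+1/d)$. The maximum principle on $U\setminus J$ gives $\log|\Phi|\le(u/M)\log\delta$. □

**Lemma A6.** *Let $\Lambda$ be a signed measure on $[-1,1]$ with total variation at most one. Put $\Phi(\tau,h)=\int\tanh(\tau+hv)\,\Lambda(dv)$, and suppose that $|\Phi(\tau,h)|\le\delta<1$ for $|\tau|,|h|\le d$. Set*
$$d_1=\max(d,1),\qquad Q=\frac{\log(1/\delta)}{\log(2+1/d)}.$$
*There are absolute constants $c_1,C>0$ such that, for all $\omega\ge0$,*
$$\Big|\int e^{i\omega v}\Lambda(dv)\Big|\le C(1+\omega)\exp(\pi\omega/d_1-c_1Q).$$

**Proof.** We first show that
$$|\Phi(\tau,h)|\le e^{-cQ}\qquad\text{for }|\tau|,|h|\le d_1.\tag{A3}$$
This is immediate if $d\ge1$. Otherwise fix $|\tau|,|h|\le1$. The function $z\mapsto\Phi(z\tau,zh)$ is holomorphic and bounded by one for $|\operatorname{Im}z|<\pi/8$. Its modulus is at most $\delta$ on $[0,d]$. Lemma A5 at $z=1$ gives (A3).

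Next we extend the bound to all intercepts. Fix $h=d_1/2$. For $\tau\ge h$, put $\zeta=e^{-2(\tau-h)}\in(0,1]$. Then
$$\Phi(\tau,h)=\int\Big(\frac{2}{1+\zeta e^{-2h(1+v)}}-1\Big)\Lambda(dv).$$
As a function of $\zeta$, this is holomorphic and bounded by 5 for $\operatorname{Re}\zeta>-1/2$. By (A3), its modulus is at most $e^{-cQ}$ on $[1/2,1]$. Apply Lemma A5, and argue symmetrically for $\tau\le-h$. With a smaller $c$, we obtain
$$\sup_{\tau\in\mathbb R}|\Phi(\tau,h)|\le Ce^{-cQ}.$$

The Fourier transform of $\tanh'$ is $W(z)=\pi z/\sinh(\pi z/2)$, and $W(z)\ge2e^{-\pi|z|/2}$. For $z=\omega/h$,
$$W(z)\int e^{i\omega v}\Lambda(dv)=\int_{\mathbb R}\partial_\tau\Phi(\tau,h)\,e^{-iz\tau}\,d\tau .$$
The region $|\tau|>h+Q$ contributes at most $4e^{-2Q}$. Integration by parts bounds the rest by $C[1+(h+Q)z]e^{-cQ}$. Since $(h+Q)z\le\omega(1+2Q)$, the claim follows. □

The last two lemmas construct bad local minima.

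**Lemma A7.** *Let $f=1/2+g$, where $\mathbb Eg(\boldsymbol X)=0$ and $|g|\le1/4$. Suppose that*
$$|\mathbb E[g(\boldsymbol X)\psi(t+\boldsymbol w^T\boldsymbol X)]|\le\gamma\|\boldsymbol w\|_1\quad\text{whenever }t^2+\|\boldsymbol w\|_2^2\le r^2,$$
*and that $\gamma\min(r,\sqrt K)\le\lambda/2$. Then $\Delta_n(r;P)\ge\frac12\mathbb E|g(\boldsymbol X)|$ for all large $n$.*

**Proof.** Let $\bar y$ be the mean label. Let $\boldsymbol\phi_0$ have $b=\sigma^{-1}(\bar y)$ and all other entries zero. It is feasible with probability tending to one. Put
$$Z=\sup_{h\in\mathcal H}\Big|\frac1n\sum_i(y_i-\bar y)h(\boldsymbol x_i)-\mathbb E[gh]\Big|.$$
Symmetrization and Lemma A1 give $\mathbb EZ\le C\sqrt{\log(2p)/n}$. By Assumption 2 and Markov's inequality, $A\sqrt KZ\le\lambda/2$ with probability tending to one, uniformly in $P$.

Let $\boldsymbol\phi$ be feasible and within distance $r$ of $\boldsymbol\phi_0$. Then $\|\boldsymbol\beta\|_2\le\min(r,\sqrt K)$. On the above event, convexity and Lemma A1 give
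$$L_n(\eta_{\boldsymbol\phi})-L_n(\eta_{\boldsymbol\phi_0})\ge-\frac1n\sum_i(y_i-\bar y)\big[\eta_{\boldsymbol\phi}(\boldsymbol x_i)-\eta_{\boldsymbol\phi}(\boldsymbol0)\big]\ge-(\gamma+AZ)\|\boldsymbol\beta\|_2\Omega(\boldsymbol\theta)\ge-\lambda\Omega(\boldsymbol\theta).$$
Thus $\boldsymbol\phi_0\in\mathcal L(r)$. Its risk is $1/2$, whereas the Bayes risk is $1/2-\mathbb E|g|$. □

Write $\nabla_h^D\psi(u)=\sum_{j=0}^D(-1)^{D-j}\binom Dj\psi(u+jh)$ for the finite difference of order $D$.

**Lemma A8.** *Let $X_1$ be uniform on $[-1,1]$. For every integer $D\ge1$ there is an infinitely differentiable $g_D$ with $|g_D|\le1$, $\mathbb Eg_D(X_1)=0$ and $\|g_D\|_{C^\kappa}\le CD^\kappa$. It equals $\cos(4\pi Dx)$ on $[-1/4,1/2]$, and*
$$|\mathbb E[g_D(X_1)\psi(t+hX_1)]|\le2^{-D}\sup_u|\nabla^D_{h/(4D)}\psi(u)|.$$
*The supremum is over differences all of whose arguments lie in $[t-|h|,t+|h|]$.*

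**Proof.** Fix a smooth cutoff $0\le\chi\le1$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Let $k(x)=\chi(x)\cos(4\pi Dx)$, and define
$$g_D(x)=2^{-D}\sum_{j=0}^D(-1)^j\binom Dj k\Big(x-\frac j{4D}\Big)=\cos(4\pi Dx)\,2^{-D}\sum_{j=0}^D\binom Dj\chi\Big(x-\frac j{4D}\Big).$$
The second expression gives the size and Hölder bounds and the values on $[-1/4,1/2]$. Every term of the first expression is supported in $[-1,1]$. A change of variable in each term gives the zero mean and the stated inequality. □

### Proof of Theorem 1

**Sufficiency.** Replacing $r_n$ by $\min\{r_n,1/\log(1/\lambda)\}$ preserves the hypothesis and enlarges $\mathcal L(r_n)$. We may therefore assume that $r=r_n\to0$. For large $n$ we have $r\ge\lambda$, and $K\ge\lambda^{-3}$ gives $\xi\le C\lambda r$ in Lemma A4.

In case (a), near zero $\psi$ is a polynomial of degree at most $\nu$ plus $c_*u_+^\nu+O(|u|^{\nu+1})$, with $c_*\ne0$. Set $l=\nu$ and $H(u)=\operatorname{sgn}(u)u^\nu$. A difference of order $\nu+1$ annihilates the polynomial, so
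$$\Psi(u):=\sum_{j=0}^{\nu+1}(-1)^j\binom{\nu+1}j\psi((1-j)u)=c_*H(u)+O(|u|^{l+1}).\tag{A4}$$
In case (b), choose any $l\ge1$ with $c_*=\psi^{(l)}(0)\ne0$. The expansion in (A4) then holds for $\Psi(u)=\nabla_u^l\psi(0)$ and $H(u)=u^l$.

Let $v=\tau+\boldsymbol w^T\boldsymbol x$, with $|\tau|,\|\boldsymbol w\|_1\le1$. For a small fixed $c$, Lemma A4 applies to
$$G=cr\,\Psi(crv)=(cr)^{l+1}\big[c_*H(v)+O(r)\big].$$
Dividing its conclusion by $r^{l+1}$ gives
$$|\Lambda_{\boldsymbol\phi}(H(v))|\le C_l\big(\lambda/r^l+\sqrt{\lambda r}+r\big)\to0.$$
The convergence is uniform over samples, over $v$, and over $\boldsymbol\phi\in\mathcal L(r)$.

In any fixed set of $s$ variables, the functions $H(v)$ span a dense subspace of $C([-1,1]^s)$. In case (a), this follows from the homogeneity of $H$ and the theorem of [8] that a continuous non-polynomial activation generates a dense span. In case (b), the powers $v^l$ span all polynomials of degree at most $l$, and $l$ can be arbitrarily large. Hence $\Lambda_{\boldsymbol\phi}(q(\boldsymbol x_{S_n}))\to0$, with the same uniformity, for every fixed continuous $q$.

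Now let $(P_n)$ be approximately sparse, and let $\epsilon<1/2$. Clip its approximating function $q$ to $[\epsilon,1-\epsilon]$. The limiting $L^1$ error is then at most $2\epsilon$. Writing $\operatorname{Ent}$ for the binary entropy, we have
$$\mathcal E(\sigma^{-1}(q))=\mathbb E\big[\operatorname{Ent}(q)-\operatorname{Ent}(f_n)+(q-f_n)\sigma^{-1}(q)\big].$$
The entropy is uniformly continuous and $|\sigma^{-1}(q)|\le\log(1/\epsilon)$. The upper limit of this expression therefore tends to zero with $\epsilon$. Apply Lemma A3 to $\sigma^{-1}(q)$, and let first $n\to\infty$ and then $\epsilon\to0$.

**Necessity.** Suppose that the condition in (a) or (b) fails. Then $r_n^l\le C\lambda$ along a subsequence, for $l=\nu$ or for some $l$, respectively. In particular, $r_n\to0$ along this subsequence.

Let $X_1$ be uniform, let the other predictors be zero, and take $g=\epsilon g_l(x_1)$. Since $\psi^{(l-1)}$ is Lipschitz on $[-u_0,u_0]$, Lemma A8 gives the hypothesis of Lemma A7 with $\gamma=C\epsilon r_n^{l-1}$. For a small fixed $\epsilon$, we have $r_n\gamma\le\lambda/2$. Thus $\Delta_n(r_n;P_n)\ge c\epsilon$ along the subsequence.

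In case (c), take $l$ larger than the degree of $\psi$ on $[-u_0,u_0]$. Since $|t|+|w_1|\le\sqrt2\,r_n<u_0$, the same construction works with $\gamma=0$. □

### Proof of Theorem 2

**Upper bound.** If $r<\lambda$, the right side of (2) is bounded below by a constant, and there is nothing to prove. Let $\lambda\le r\le n^{c_0}$, with $c_0\le a/30$. Apply Lemma A4 with $N=1$, $d=r/8$ and $c_1=d$. For $|\tau|,\|\boldsymbol w\|_1\le d$ and large $n$,
$$|\Lambda_{\boldsymbol\phi}(\tanh(\tau+\boldsymbol w^T\boldsymbol x))|\le\xi/d+\sqrt\xi\le n^{-a/8}=:\delta .$$

For $\|\boldsymbol w\|_1\le1$, apply Lemma A6 to the image of $\Lambda_{\boldsymbol\phi}$ under $\boldsymbol x\mapsto\boldsymbol w^T\boldsymbol x$. With the notation of that lemma, set
$$D=\frac{c_1d_1Q}{2\pi}\asymp\frac{\log n}{\log(1+1/r)}.$$
We may assume that $D\ge1$, since otherwise the bound is again trivial. We obtain
$$|\Lambda_{\boldsymbol\phi}(e^{i\boldsymbol\omega^T\boldsymbol x})|\le CDe^{-c_1Q/2}\qquad\text{for }\|\boldsymbol\omega\|_1\le D.$$

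Extend $\eta^*$ to a function of period 4 in each variable, with $C^\kappa$ norm at most $C$. Jackson's theorem [15] gives a trigonometric polynomial $q$ with frequencies of $\ell_1$ norm at most $D$ and $\|q-\eta^*\|_\infty\le CD^{-\kappa}$. It has at most $CD^s$ terms, with bounded coefficients. Therefore
$$\mathcal E(q)\le\tfrac18\|q-\eta^*\|_\infty^2\le CD^{-2\kappa},\qquad|\Lambda_{\boldsymbol\phi}(q)|\le CD^{s+1}e^{-c_1Q/2}.$$

The last quantity is at most $CD^{-2\kappa}$. If $d\le1$, this holds because $D\asymp Q$. If $d>1$, then $Q\asymp\log n$ and $D\le Cn^{c_0}\log n$, so it holds for small $c_0$. For small $c_0$ we also have $\varepsilon_n+n^{-1/2}\log n\le CD^{-2\kappa}$. Lemma A3 gives $\Delta_n(r;P)\le CD^{-\kappa}$.

**Lower bound.** Let the predictors be independent and uniform. Put
$$\rho=\log(1+1/r),\qquad D=1+\lceil4\log n/\rho\rceil,\qquad g=\epsilon g_D(x_1),\qquad\epsilon=cD^{-\kappa}.$$
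For small $c$, the function $\sigma^{-1}(1/2+g)$ lies in the unit Hölder ball.

Recall that the Fourier transform of $\tanh'$ is $W$, and $W(z)\le Ce^{-3|z|/2}$. For $|h|\le r$ and every real $u$, Fourier inversion gives
$$2^{-D}|\nabla^D_{h/(4D)}\tanh(u)|\le C|h|\int\min\Big\{1,\frac{r|z|}{8D}\Big\}^{D-1}e^{-3|z|/2}\,dz .$$
For $|z|\le D\rho$, we have $r|z|/D\le\rho/(e^\rho-1)\le e^{-\rho/2}$. The region $|z|>D\rho$ contributes at most $Ce^{-D\rho}$ to the integral. The integral is therefore at most $Ce^{-(D-1)\rho/2}\le Cn^{-2}$.

Condition on $X_2,\dots,X_p$ and apply Lemma A8. This gives
$$|\mathbb E[g\tanh(t+\boldsymbol w^T\boldsymbol X)]|\le Cn^{-2}|w_1|\qquad\text{for all }t\text{ and }|w_1|\le r.\tag{A5}$$
Since $\sqrt K/\lambda\le C\sqrt n$, Lemma A7 applies. It yields $\Delta_n(r;P)\ge cD^{-\kappa}$, which is the required bound. □

### Proof of Theorem 3

By monotonicity in $r$, it suffices to consider $\lambda\le r\le\lambda n^{a/3}$. Put $b_s=(s+3)/2$ and $D=D_0(r/\lambda)^{1/(\kappa+b_s)}$, where $D_0$ is a large constant. The claimed rate is $D^{-\kappa}$.

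**Upper bound.** Let $|\tau|,\|\boldsymbol w\|_1\le1$. Apply Lemma A4 to $G=d\,(d\tau+d\boldsymbol w^T\boldsymbol x)_+$, with $d=r/8$. By Assumption 3,
$$|\Lambda_{\boldsymbol\phi}((\tau+\boldsymbol w^T\boldsymbol x)_+)|\le C(\lambda/r+K^{-1/3}+r)\le C\lambda/r .$$

We use the following result of Yang and Zhou [20]. If $\kappa<(s+3)/2$, every function in the unit ball of $C^\kappa(\mathbb R^s)$ can be approximated on the Euclidean unit ball, with uniform error $CM^{-2\kappa/(s+3-2\kappa)}$, by a function $\int(\tau+\boldsymbol w^T\boldsymbol x)_+\,d\pi$. Here $\pi$ is a signed measure on the unit sphere of $\mathbb R^{s+1}$ with total variation at most $M$.

Extend $\eta^*$, rescale the cube into the ball, and take $M=CD^{b_s-\kappa}$. We obtain $q$ with
$$\mathcal E(q)\le CD^{-2\kappa},\qquad|\Lambda_{\boldsymbol\phi}(q)|\le CM\lambda/r\le CD^{-2\kappa}.$$
Also $\varepsilon_n+n^{-1/2}\log n\le C\lambda/r\le CD^{-2\kappa}$. Lemma A3 completes the upper bound.

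**Lower bound.** Let the predictors be independent and uniform. Fix a nonzero smooth function $\chi\ge0$ supported in $\{1/2<\|\boldsymbol x\|_2<1\}\subset\mathbb R^s$. With $d\boldsymbol\vartheta$ the uniform probability measure on the sphere, put
$$k(\boldsymbol x)=\chi(\boldsymbol x)\,D^{(s-1)/2}\int_{S^{s-1}}\cos(D\boldsymbol\vartheta^T\boldsymbol x)\,d\boldsymbol\vartheta .$$
By the standard Bessel asymptotics, on the support of $\chi$ the factor multiplying it equals
$$c_s\|\boldsymbol x\|_2^{-(s-1)/2}\cos\big(D\|\boldsymbol x\|_2-\pi(s-1)/4\big)+O(1/D),$$
with $c_s>0$, and its derivatives of order $j$ are $O(D^j)$. Hence $\|k\|_{C^\kappa}\le CD^\kappa$, and $\mathbb E|k|\ge c$ if $D_0$ is large.

The Fourier transform $\hat\chi$ decreases faster than any power. A ball of radius one meets a fraction at most $CD^{1-s}$ of the sphere of radius $D$. Consequently,
$$|\hat k(\boldsymbol z)|=D^{(s-1)/2}\Big|\int\hat\chi(\boldsymbol z-D\boldsymbol\vartheta)\,d\boldsymbol\vartheta\Big|\le\frac{CD^{-(s-1)/2}}{(1+|\|\boldsymbol z\|_2-D|)^2}.$$
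In particular, $|\mathbb Ek|\le CD^{-b_s}$.

For any real $\tau$, let $h(v)=(\tau+v)_+-\tau_+$. After multiplication by a fixed smooth cutoff equal to one on $[-1,1]$, its Fourier transform is $O((1+|\omega|)^{-2})$, uniformly in $\tau$. Thus, for every unit vector $\boldsymbol u\in\mathbb R^s$,
$$\Big|\int k(\boldsymbol x)h(\boldsymbol u^T\boldsymbol x)\,d\boldsymbol x\Big|\le C\int\frac{|\hat k(\omega\boldsymbol u)|}{(1+|\omega|)^2}\,d\omega\le CD^{-b_s}.$$

Take $g=cD^{-\kappa}(k-\mathbb Ek)$, as a function of the first $s$ predictors. For small $c$, the law with $f=1/2+g$ belongs to $\mathcal P(s,\kappa)$. Condition on the other predictors and use the homogeneity of ReLU. The last two estimates give the hypothesis of Lemma A7 with $\gamma\le CD^{-\kappa-b_s}$. For large $D_0$, we have $r\gamma\le\lambda/2$. Hence $\Delta_n(r;P)\ge cD^{-\kappa}$. □

### Proof of Proposition 1

Take $g=\epsilon g_D$ from the lower bound of Theorem 2, constructed for the radius $3r$. Then $\epsilon\to0$, and $\epsilon$ has the order of the right side of (2). For small $c_0$, we also have $\lambda=o(\epsilon^2)$.

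Let the predictors be independent, with $X_2$ uniform on $\{-1,0,1\}$ and the others uniform on $[-1,1]$. Put
$$\eta_0(\boldsymbol x)=\epsilon+c_2\tanh(x_2),\qquad f=\sigma(\eta_0)+g(x_1).$$
This law belongs to $\mathcal P(s,\kappa)$ if $c_2>0$ and the constant in $\epsilon$ are small. The function $\eta_0$ is a feasible network with $\Omega=1$.

Let $\boldsymbol\phi$ minimize $F$ over the feasible points with $\|\boldsymbol\theta\|_2\le3r$. We have $|\eta_{\boldsymbol\phi}(\boldsymbol0)|\le2K$, and $K/\sqrt n=o(\lambda)$. By (A5) and the empirical process bound used in Lemma A7,
$$\frac1n\sum_i\big[y_i-\sigma(\eta_0(\boldsymbol x_i))\big](\eta_{\boldsymbol\phi}-\eta_0)(\boldsymbol x_i)=o_P(\lambda)\,(1+\Omega(\boldsymbol\theta)).$$
Compare the objective at $\boldsymbol\phi$ with that at $\eta_0$, and apply Pinsker's inequality to the remainder of the loss. This gives
$$\frac2n\sum_i\big[\sigma(\eta_{\boldsymbol\phi}(\boldsymbol x_i))-\sigma(\eta_0(\boldsymbol x_i))\big]^2+\lambda\Omega(\boldsymbol\theta)\le\lambda+o_P(\lambda)\,(1+\Omega(\boldsymbol\theta)).$$
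Thus $\|\boldsymbol\theta\|_2\le\Omega(\boldsymbol\theta)\le2$ with probability tending to one. Since $2+r\le3r$, it follows that $\boldsymbol\phi\in\mathcal L(r)$.

Lemma A1 and contraction now give $\mathbb E_{\boldsymbol X}[\sigma(\eta_{\boldsymbol\phi})-\sigma(\eta_0)]^2=O_P(\lambda)=o_P(\epsilon^2)$. On the support of $\boldsymbol X$, we have $|\sigma(\eta_0)-1/2|\ge c\epsilon$. Hence $C_{\boldsymbol\phi}$ agrees with $\mathbb 1\{x_2\ge0\}$ outside a set of probability $o_P(1)$.

Its risk is therefore at most $1/2-c$ with probability tending to one, while both constant classifiers have risk $1/2+o(1)$. On the other hand, the set $\{x_2=0,\ g\le-\epsilon/2\}$ has probability bounded below, and $f\le1/2-\epsilon/4$ there. The classifier predicts 1 on all of this set except a part of probability $o_P(1)$. Its excess risk is therefore at least $c\epsilon$ with probability tending to one. □
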